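# Minimax Transfer Time of the Discrete-Time Explicit Reference Governor with an Unknown Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic gain recently proposed for the discrete-time explicit reference governor (ERG) limits each reference step using a single feature of the Lyapunov function, the ratio $C=\sqrt{m_2/m_1}$ of its quadratic bounds. This paper determines how fast a governor can be if it knows $C$, the equilibria and the constraints, but not the plant, its Lyapunov function or its decay rate $\lambda$. The governor must be safe for every nonlinear plant whose Lyapunov function is a squared norm of the tracking error with ratio at most $C$. For transfers from rest under arbitrary output constraints, the minimax time is within absolute constants of $CL\ln C/\lambda$, where $L$ is the quasihyperbolic distance to be covered. On linear plants of order $\nu$, the factor $\ln C$ becomes $\min\{\nu,\ln C\}$. It disappears if the Lyapunov function or $\lambda$ is known. These estimates assume $C\ge24$, $CL\ge24$, a sampling period of at most $1/\lambda$, and enough states (for a scalar reference, three in the nonlinear case and $\max\{\nu,2\}$ in the linear case). Given a near-shortest path, they are attained by a closed-form law that certifies the decrease of the unknown Lyapunov function from the sampled errors. Under fast sampling, the existing gain can need a time of order $C^2L/\lambda$ on a second-order linear plant.

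## 1. Introduction

Physical systems operate within limits on their states and actuators. A useful controller must respect these limits and still reach its set-point in reasonable time.

Model predictive control and reference governors [2] pursue both goals by solving an optimization problem at every sampling instant. The explicit reference governor (ERG) [3,4] uses a feedback law instead. It moves the reference of a pre-stabilized plant at a speed proportional to the dynamic safety margin (DSM), which is the gap between a Lyapunov function and a safe threshold.

Momani and Hosseinzadeh [1] implement the ERG by an Euler step with a dynamic gain. Outside a small smoothing region, their gain cancels the magnitude of the DSM, and the length of the step is

$$
\frac{\big(\bar\vartheta-C\|x-\bar x_v\|\big)_+}{\mu(1+C)},\qquad C=\sqrt{m_2/m_1}. \tag{1}
$$

Here $\bar x_v$ is the equilibrium for the reference $v$, $\mu$ is its Lipschitz constant, $\bar\vartheta$ is its distance to the tightened constraints, and $m_1,m_2$ are the constants in the quadratic bounds on the Lyapunov function. Neither the dynamics nor the Lyapunov function appears in (1). This suggests a question: *how fast can a safe governor be if $C$ is all it knows about the transients of the plant?*

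Governors for unknown plants have been studied under other prior information. The closest work is the learning governor of Liu et al. [5]. It starts from a step rule similar to (1), based on a known Hölder constant, and enlarges the steps using experiments whose sufficient duration is known. Other schemes estimate parameters or identify a model [6–8], and Lyapunov functions have been learned from trajectories with statistical guarantees [9]. To the best of our knowledge, the least achievable transfer time has not been determined in this literature, nor in [1].

This paper answers the question by a closed-form update law and by matching lower bounds for all deterministic sampled-data governors. Under the conditions of Theorem 4, knowing neither the Lyapunov function nor its decay rate costs a factor of order $\ln C$. On linear plants of order $\nu$ it costs a factor of order $\min\{\nu,\ln C\}$. The rule (1) can lose a factor of order $C$.

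Several ingredients have precedents. Holding the reference until a known Lyapunov function falls below a fraction of its threshold is used in [10]. The waiting time $\ln C/\lambda$ is the classical dwell time of switched systems [11]. Building Lyapunov norms from convex hulls of iterates goes back to [12]. Cayley–Hamilton expansions with small coefficients bound the complexity of admissible sets of a known linear plant in [13], and related expansions are used for online least squares in [14]. All statements below are proved directly.

Section 2 formulates the problem. Section 3 derives the upper and lower bounds, and Section 4 combines them and gives a pseudocode. Section 5 compares the new law with (1), and Section 6 closes the paper.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|e\|_Q^2=e^\top Qe$, and $(a)_+=\max\{a,0\}$. The relation $\preceq$ is the semidefinite order. The sampling period is $h$.

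## 2. Problem Statement

Consider the plant

$$
\dot x=f(x,v),\qquad x\in\mathbb R^n,\quad v\in\mathbb R^m, \tag{2}
$$

where $f$ is locally Lipschitz and every constant $v$ gives a globally asymptotically stable equilibrium $\bar x_v$. The tracking error is $e=x-\bar x_v$. The constraints are $c_i(x,v)\ge0$, $i=1,\dots,n_c$, with $c_i$ continuous. Define the clearance, assumed finite, and the set of admissible references by

$$
d(v)=\inf\{\|x-\bar x_v\| : c_i(x,v)<0\text{ for some }i\},\qquad \mathcal D=\{v: d(v)>0\}.
$$

For $v\in\mathcal D$, the constraints hold whenever $\|e\|\le d(v)$.

**Assumption 1.** The maps $v\mapsto\bar x_v$ and $v\mapsto d(v)$ are $\mu$-Lipschitz. If the constraints do not depend on $v$, the second property follows from the first.

**Assumption 2.** There is a function $V(x,v)$, nonincreasing along (2) for constant $v$, such that

$$
\|e\|^2\le V(x,v)\le C^2\|e\|^2. \tag{3}
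$$

This is the quadratic bound of [1], normalized so that $m_1=1$. For a given equilibrium map and a given $C$, we distinguish three classes $\mathcal Q\subset\mathcal N\subset\mathcal G$.

- $\mathcal G$ contains all plants satisfying Assumption 2.
- $\mathcal N$ contains those for which one can take $V=N(e)^2$, with a norm $N$ independent of $v$.
- $\mathcal Q$ contains those for which one can take $V=\|e\|_Q^2$, with $Q$ constant and $V$ decaying at some positive exponential rate.

A plant in one of these classes has *rate* $\lambda>0$ if a function $V$ of the required type satisfies $V(x(t),v)\le\exp(-2\lambda t)V(x(0),v)$ for every constant $v$. It has *order* $\nu$ if $f(x,v)=A_v(x-\bar x_v)$ and the minimal polynomial of every $A_v$ has degree at most $\nu$. Thus every linear plant has order $n$. By convention, every plant has order $\infty$.

A *governor* is any deterministic rule that selects $v(kh)\in\mathcal D$ from the samples $x(0),\dots,x(kh)$ and holds it for one period. It knows the equilibrium map, the constraints, $\mu$, $C$ and $h$. The plant starts at rest at $\bar x_{v_0}$, and the desired reference $r$ lies in the same component of $\mathcal D$ as $v_0$. The governor is *safe on a class* if the constraints hold for all $t\ge0$ and all plants in that class. The *transfer time* $T$ is the first time at which $v(t)=r$.

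The size of a maneuver is measured by

$$
\ell(\gamma)=\mu\int_\gamma\frac{\|\mathrm dv\|}{d(v)},\qquad L=\inf_\gamma\ell(\gamma),
$$

where $\gamma$ ranges over the rectifiable paths from $v_0$ to $r$ in $\mathcal D$. By Assumption 1, a path that starts at $v$ and has Euclidean length at most $\epsilon d(v)/\mu$, with $\epsilon<1$, satisfies

$$
\ell\le\frac{\epsilon}{1-\epsilon}. \tag{4}
$$

The upper bounds hold in this general setting. The lower bounds concern two geometries. In both, $\bar x_v=Bv$ with $B^\top B=I$, and $\mu=1$.

- **Output constraints.** The constraint is $B^\top x\in\mathcal Y$, for any closed set $\mathcal Y\ne\mathbb R^m$, convex or not. Then $d(v)$ is the distance from $v$ to the complement of $\mathcal Y$, and $L$ is the quasihyperbolic distance [15].
- **Motion along a wall.** Here $m=1$, the last entry of $B$ is zero, and the constraint is $x_n\le1$. Then $d\equiv1$ and $L=|r-v_0|$.

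**Problem 1.** For $\mathcal P\in\{\mathcal Q,\mathcal N,\mathcal G\}$, determine

$$
T^*(\mathcal P,\nu)=\inf_{\substack{\text{governors}\\ \text{safe on }\mathcal P}}\ \ \sup_{\substack{\text{plants in }\mathcal P\text{ with}\\ \text{rate }\lambda\text{ and order }\nu}}T,
$$

and find a closed-form governor that attains it, up to an absolute constant, without knowing $\lambda$ or $\nu$.

**Remark 1.** Safety is required on the whole class. A governor may benefit when the plant turns out to be fast or linear, but it may not rely on either property.

## 3. Theoretical Analysis

### 3.1. Certifying the Decrease of an Unknown Lyapunov Function

The rule (1) rests on the estimate $\sqrt V\le C\|e\|$. Past samples carry more information. If $V\le d(v)^2$ after an update, then every error observed before the next update lies in the same level set of $V$. When that set is convex and symmetric, a new error that is small relative to the earlier ones must have a small value of $V$.

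Fix a path $\gamma:[0,S]\to\mathcal D$ from $v_0$ to $r$, parametrized by arc length, and a threshold $\theta\in(0,1/2]$. In this subsection, the state measurements may contain arbitrary errors of norm at most

$$
\frac{\theta}{5C}\min_{s}d(\gamma(s)). \tag{5}
$$

Call the interval between two updates a *hold*. During a hold, let $v=\gamma(s)$ and $d=d(v)$. Let $e_j$ and $\tilde e_j$ be the true and measured values of $x-\bar x_v$, taken $j$ samples after the update. For $j\ge1$, define

$$
\Sigma_j=\frac{d^2}{C^2}I+\frac1j\sum_{i=0}^{j-1}\tilde e_i\tilde e_i^\top,\qquad
\sigma_j=\frac32\|\tilde e_j\|_{\Sigma_j^{-1}}+\frac\theta5. \tag{6}
$$

The hold ends at the first $j$ with $\sigma_j\le\theta$, and the reference is then updated by

$$
s^+=\min\Big\{S,\ s+\frac{(1-\sigma_j)\,d}{\mu(1+C)}\Big\},\qquad v^+=\gamma(s^+). \tag{7}
$$

At $t=0$, (7) is applied with $s=0$ and with $0$ in place of $\sigma_j$. The *memoryless variant* omits the sum in (6).

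The first lemma shows that $\sigma_j$ is a valid certificate.

**Lemma 1.** *Suppose that $V\le d^2$ at the start of a hold. For a plant in $\mathcal N$, $N(e_j)\le\sigma_jd$. With the memoryless variant, $C\|e_j\|\le\sigma_jd$ for every plant.*

*Proof.* Choose a supporting vector $w$ of the norm $N$, so that $w^\top\tilde e_j=N(\tilde e_j)$ and $|w^\top e|\le N(e)$ for all $e$. By (3), $\|w\|\le C$. By (3) and (5), each measurement error has $N$-norm at most $\theta d/5\le d/10$. Since $N(e_i)\le d$, we have $|w^\top\tilde e_i|\le1.1d$. Hence

$$
w^\top\Sigma_jw\le2.21d^2\le(3d/2)^2.
$$

The Cauchy–Schwarz inequality gives $N(\tilde e_j)\le\frac32d\|\tilde e_j\|_{\Sigma_j^{-1}}$. Adding the measurement error proves the first claim. For the memoryless variant, $\sigma_jd=\frac32C\|\tilde e_j\|+\theta d/5\ge C\|e_j\|$. ∎

The next lemma bounds the time needed to pass the test. For linear plants, it gives a bound independent of $C$.

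**Lemma 2.** *Suppose that $V\le d^2$ at the start of a hold. Then the hold is finite, and the following statements hold.*

*(i) If $V$ has rate $\lambda$, the hold lasts at most $h+\ln(3C/\theta)/\lambda$, with or without memory.*

*(ii) If, in addition, the plant has order $\nu<\infty$, $\theta=1/2$, and (6) is used with memory, the hold lasts at most $(3\nu+4)(h+\ln4/\lambda)$.*

*Proof.* Since $\Sigma_j\succeq(d/C)^2I$, a measurement error has $\Sigma_j^{-1}$-norm at most $\theta/5$. Therefore $\sigma_j\le\frac32\|e_j\|_{\Sigma_j^{-1}}+\theta/2$, and the test is passed whenever

$$
\|e_j\|_{\Sigma_j^{-1}}\le\theta/3. \tag{8}
$$

The left-hand side is at most $C\|e_j\|/d$. This tends to zero by asymptotic stability, and it is at most $C\exp(-\lambda jh)$ when $V$ has rate $\lambda$. This proves finiteness and (i). Statement (ii) is proved in two parts.

*Part I: late samples are small combinations of early samples.* Let $M=\lceil\ln4/(\lambda h)\rceil$ and $\Psi=\exp(MhA_v)$. The eigenvalues of $\Psi$ have modulus at most $1/4$. Since $\Psi$ is a polynomial in $A_v$, its minimal polynomial has degree at most $\nu$. Let $z_1,\dots,z_\nu$ be the roots of that polynomial, padded with zeros, and set

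$$
\chi(w)=\prod_{i=1}^\nu(1-z_iw),\qquad \frac1{\chi(w)}=\sum_{l\ge0}b_lw^l.
$$

Then $\chi$ is real, $\chi(\Psi^{-1})=0$, and $\sum_l|b_l|2^l\le\prod_i(1-2|z_i|)^{-1}\le2^\nu$. With $K=2\nu+4$, write

$$
1-\chi(w)\sum_{l<K}b_lw^l=\chi(w)\sum_{l\ge K}b_lw^l=\sum_{l=K}^{K+\nu-1}\alpha_lw^l. \tag{9}
$$

The last form holds because the first expression has degree below $K+\nu$ and the second has no terms of degree below $K$. The absolute coefficients of $\chi$ sum to at most $(5/4)^\nu$, so

$$
\|\alpha\|\le\sum_l|\alpha_l|\le(5/4)^\nu2^{\nu-K}=\tfrac1{16}(5/8)^\nu.
$$

Substituting $w=\Psi^{-1}$ in the outer members of (9) gives $e_j=\sum_l\alpha_le_{j-lM}$ for every $j$ in

$$
\mathcal J=\{j:(3\nu+3)M\le j<(3\nu+4)M\}.
$$

*Part II: one of these samples passes the test.* Suppose that the test fails for all $j<(3\nu+4)M$. As $j\in\mathcal J$ and $l$ vary, the index $j-lM$ takes each value in $\{0,\dots,\nu M-1\}$ exactly once. By the Cauchy–Schwarz inequality,

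$$
\sum_{j\in\mathcal J}e_je_j^\top\preceq\|\alpha\|^2G,\qquad G=\sum_{i<\nu M}e_ie_i^\top.
$$

All $e_i$ lie in the span of $e_0,A_ve_0,\dots,A_v^{\nu-1}e_0$, so $G$ has rank at most $\nu$. By (5), $\tilde e_i\tilde e_i^\top\succeq\frac12e_ie_i^\top-\frac1{100}(d/C)^2I$. Hence, for $j\in\mathcal J$,

$$
\Sigma_j\succeq H:=\frac{G}{2(3\nu+4)M}+\frac{d^2}{2C^2}I.
$$

It follows that

$$
\frac1M\sum_{j\in\mathcal J}\|e_j\|^2_{\Sigma_j^{-1}}
\le\frac{\|\alpha\|^2}{M}\operatorname{tr}(H^{-1}G)
\le\frac{2\nu(3\nu+4)}{256}\Big(\frac{25}{64}\Big)^{\nu}.
$$

The right-hand side is largest at $\nu=2$, where it is below $0.024<1/36$. Thus (8) holds for some $j\in\mathcal J$, which is a contradiction. Finally, $Mh\le h+\ln4/\lambda$. ∎

The two lemmas yield constraint satisfaction and finite-time convergence.

**Theorem 1.** *Let Assumption 1 hold and let the measurement errors satisfy (5). The governor (6)–(7) is safe on $\mathcal N$, and its memoryless variant is safe on $\mathcal G$. On these classes, the applied reference reaches $r$ in finite time and stays there. Moreover,*

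$$
T\le\frac{(C+2)\,\ell(\gamma)}{1-\theta}\,W, \tag{10}
$$

*where $W$ is any applicable bound from Lemma 2.*

*Proof.* We show by induction that $V\le d(v)^2$ at all times. This is true initially and is preserved during holds. At an update, put $u=(1-\sigma_j)d/(1+C)$. Assumption 1 gives $\|\bar x_{v^+}-\bar x_v\|\le u$ and $d(v^+)\ge d-u$.

For a plant in $\mathcal N$, $\sqrt{V(x,v^+)}\le N(e_j)+Cu$. For a plant in $\mathcal G$, $\sqrt{V(x,v^+)}\le C\|e_j\|+Cu$. The corresponding part of Lemma 1, or $e=0$ at the first update, gives

$$
\sqrt{V(x,v^+)}\le\sigma_jd+Cu=d-u\le d(v^+).
$$

By (3), $\|e\|\le d(v)$ at all times, including between samples.

Each hold is finite by Lemma 2. An update that does not reach $s=S$ covers an arc of Euclidean length $u/\mu$, on which the clearance is at most $d+u$. This arc contributes at least $u/(d+u)\ge(1-\theta)/(C+2)$ to $\ell(\gamma)$. Thus at most $(C+2)\ell(\gamma)/(1-\theta)$ holds precede arrival. ∎

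### 3.2. Limits on All Governors

From now on, measurements are exact. The next lemma shows that a safe governor must keep the DSM nonnegative for *every* quadratic Lyapunov function that the plant admits within the class.

**Lemma 3.** *Let $n\ge2$ and let the constraints be independent of $v$. Suppose that $V=\|e\|_Q^2$ satisfies (3) and has rate $\lambda'>0$ for a plant $f_0$. Define*

$$
R(v)=\inf\{\|x-\bar x_v\|_Q:x\text{ violates the constraints}\}.
$$

*If a governor is safe for all plants for which this $V$ has rate $\lambda'$, then on $f_0$ it keeps $\|e(t)\|_Q\le R(v(t))$ for all $t$. In particular, this holds for every governor that is safe on $\mathcal Q$.*

*Proof.* Otherwise, the inequality first fails just after an update, at some time $t_1$ with new reference $v_1$. The set of violating states is open and $R(v_1)>0$, so the infimum defining $R(v_1)$ is not attained. Hence there is a violating state $\bar x_{v_1}+e^\circ$ with

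$$
R(v_1)<\|e^\circ\|_Q<\|e(t_1)\|_Q.
$$

Combining a rotation and a contraction in $Q$-orthonormal coordinates gives a matrix $F$ and a number $b>0$ such that $QF+F^\top Q=-2bQ$ and $\exp(F)e(t_1)=e^\circ$. For $\omega>0$, define

$$
f_\omega=f_0+\omega\psi Fe,\qquad
\psi(x,v)=\min\Big\{1,\frac{(\|e\|_Q-R(v))_+}{\|e^\circ\|_Q-R(v_1)}\Big\}.
$$

Since $R$ is Lipschitz, $f_\omega$ is locally Lipschitz. The added term does not increase $\dot V$, so $V$ has rate $\lambda'$ for $f_\omega$. Before $t_1$, $\psi$ vanishes along the trajectory of $f_0$. The governor therefore sees the same samples on $f_\omega$ and again selects $v_1$.

In the time variable $\omega(t-t_1)$, the vector field tends locally uniformly to $\psi Fe$ as $\omega\to\infty$. The solution of this limit equation from $e(t_1)$ has $\psi=1$ until it reaches $e^\circ$ at time one. By continuous dependence, $e(t_1+1/\omega)\to e^\circ$. For large $\omega$, a constraint is violated before the next sample, which contradicts safety. ∎

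We now construct plants with two Lyapunov functions. The function $V_{\rm f}$ shows that the plant has rate $\lambda$. The function $V_{\rm s}$ decays more slowly and restrains the governor through Lemma 3.

Orthogonal changes of coordinates preserve the three classes, so $B$ may be put in any convenient form. Coordinates not mentioned in a construction have zero rows in $B$, obey $\dot x_i=-ax_i$, and enter both Lyapunov functions with weight one. They are omitted from the formulas.

**Theorem 2.** *Consider output constraints with $C\ge24$. Let $J$ be an integer with $1\le J\le1+\log_2C$ and $n\ge(J+1)m$. There is a linear plant in $\mathcal Q$, with rate $\lambda$ and order $J$, on which every governor that is safe on $\mathcal Q$ has*

$$
T\ge\frac{(J+1)(CL-3)}{9\lambda}.
$$

*Proof.* Split the error into blocks $q,p_1,\dots,p_J\in\mathbb R^m$. Let the block of $B$ corresponding to $q$ be $I/\sqrt2$, and let the others be $I/\sqrt{2J}$. With $a=2\lambda$, consider the chain of lags

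$$
\dot q=-aq,\qquad\dot p_1=-ap_1,\qquad\dot p_i=a(p_{i-1}-p_i),\quad i\ge2,
$$

written for constant $v$. Its minimal polynomial has degree $J$. Both

$$
V_{\rm f}=\|q\|^2+\sum_i4^{J-i}\|p_i\|^2,\qquad V_{\rm s}=\|q\|^2+C^2\|p\|^2
$$

satisfy (3), where $p=(p_1,\dots,p_J)$. The variables $y_i=2^{J-i}p_i$ obey $\dot y_i=a(y_{i-1}/2-y_i)$ with $y_0=0$, so $V_{\rm f}$ has rate $a/2=\lambda$. The form

$$
\frac{\mathrm d}{\mathrm dt}\|p\|^2=-a\Big(\|p_1\|^2+\|p_J\|^2+\sum_{i\ge2}\|p_i-p_{i-1}\|^2\Big)
$$

is negative definite, so $V_{\rm s}$ has a positive rate.

For any $y\notin\mathcal Y$, the error $q=\sqrt2(y-v)$, $p=0$ gives a violating state. Thus $R(v)\le\sqrt2d(v)$ for $V_{\rm s}$, and Lemma 3 yields

$$
\|p\|\le\sqrt2\,d(v)/C\quad\text{at all times}. \tag{11}
$$

Define

$$
z=v+\sqrt{2J}\sum_iw_ip_i,\qquad w_i=\frac{2(J+1-i)}{J(J+1)}.
$$

Because $\sum_iw_i=1$, the signal $z$ does not jump at updates, and $z(0)=v_0$. Also, $\sum_iw_i^2\le4/(3J)$ and

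$$
\dot z=-\frac{2a\sqrt{2J}}{J(J+1)}\sum_ip_i.
$$

From (11) we obtain

$$
\|z-v\|\le\frac{4d(v)}{\sqrt3\,C}\le\frac{d(v)}{10},\qquad\|\dot z\|\le\frac{8\lambda\,d(v)}{(J+1)C}.
$$

Hence $d(z)\ge0.9d(v)$, and the path of $z$ on $[0,T]$ has $\ell\le9\lambda T/((J+1)C)$. By (4), the segment between $r=v(T)$ and $z(T)$ has $\ell\le3/C$. The two lengths sum to at least $L$, which proves the claim. ∎

A linear plant needs a long chain to produce the factor $\ln C$. A nonlinear plant with a scalar reference needs only three states. Let $0<\beta\le1/\sqrt2$ and $\beta'=\sqrt{1-\beta^2}$. Split the error into $p,q\in\mathbb R^m$ and $\zeta\in\mathbb R$, with corresponding blocks $\beta'I$, $\beta I$ and $0$ of $B$. For constant $v$, let

$$
\dot p=-a\big(\|p\|-\beta C|\zeta|\big)_+\frac p{\|p\|},\qquad
\dot q=-aq,\qquad
\dot\zeta=-a\zeta+a\beta\|q\|, \tag{12}
$$

where $a=\lambda/(1-\beta/\sqrt2)$ and $\dot p=0$ at $p=0$. This vector field is Lipschitz. It describes an interlock: $\zeta$ records the recent motion of one stage, and the other stage is blocked until $\zeta$ is very small.

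Take

$$
V_{\rm f}=\|p\|^2+C^2(\|q\|^2+\zeta^2),\qquad V_{\rm s}=C^2\|p\|^2+\|q\|^2+\zeta^2.
$$

Both functions satisfy (3), and

$$
\begin{aligned}
\tfrac12\dot V_{\rm f}&\le-aV_{\rm f}+a\beta C|\zeta|\big(\|p\|+C\|q\|\big)\le-a(1-\beta/\sqrt2)V_{\rm f},\\
\tfrac12\dot V_{\rm s}&\le-aC^2\|p\|\big(\|p\|-\beta C|\zeta|\big)_+-\tfrac a2\big(\|q\|^2+\zeta^2\big).
\end{aligned}
$$

Thus $V_{\rm f}$ has rate $\lambda$. The bound on $\dot V_{\rm s}$ is continuous, homogeneous of degree two, and negative away from the origin, so $V_{\rm s}$ has a positive rate.

**Lemma 4.** *For the plant (12), put $z=v+p/\beta'$ and $\tau=\ln(\beta^4C)/a$. Suppose that $\tau>0$ and that $\|z-v\|\le\epsilon d(z)$ at all times, with $0<\epsilon\le1/10$. Then*

$$
T\ge\tau\Big(\frac L\Lambda-2\Big),\qquad\Lambda=\frac{(1+\beta)\epsilon}{1-4\epsilon}.
$$

*Proof.* Let $y=v+q/\beta$ and $w=z-y$. The signals $z$ and $y$ do not jump, and both start at $v_0$. They satisfy

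$$
\dot z=\alpha(t)(v-z),\qquad\dot y=a(v-y),\qquad
\zeta(t)=\beta^2\int_0^t\exp(-a(t-t'))\|\dot y(t')\|\,\mathrm dt',
$$

where $0\le\alpha\le a$, and $\alpha>0$ only if $\beta C\zeta<\|p\|$. The differential inequalities below hold almost everywhere.

First, $\dot w=(a-\alpha)(z-v)-aw$ and $\|\dot z\|\le a\epsilon d(z)$. Hence $d(z)$ stays positive, and $\varrho=\|w\|/d(z)$ satisfies $\dot\varrho\le a\epsilon-a(1-\epsilon)\varrho$. Since $\varrho(0)=0$,

$$
\|w\|\le\frac{\epsilon}{1-\epsilon}\,d(z). \tag{13}
$$

Second, $\dot z=-\alpha w+(\alpha/a)\dot y$ and $\dot w=-\alpha w-(1-\alpha/a)\dot y$. Therefore

$$
\|\dot z\|+\frac{\mathrm d}{\mathrm dt}\|w\|\le\|\dot y\|. \tag{14}
$$

Consider an interval $[t_1,t_1+\tau]$ on which $z$ is not constant, and let $t_2$ be the supremum of the times in it at which $\alpha>0$. At those times, $\beta C\zeta<\|p\|\le\epsilon d(z)$. By continuity, $\beta C\zeta(t_2)\le\epsilon d(z(t_2))$. The formula for $\zeta$ and the identity $\exp(a\tau)=\beta^4C$ give

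$$
\int_{t_1}^{t_2}\|\dot y\|\,\mathrm dt\le\beta\epsilon\,d(z(t_2)).
$$

Let $D$ be the Euclidean length of the path of $z$ on the interval, and let $d_1=d(z(t_1))$. Integrating (14) over $[t_1,t_2]$ and using (13), we find

$$
D\le\frac\epsilon{1-\epsilon}d_1+\beta\epsilon(d_1+D),\qquad\text{so}\qquad D\le\frac{(1+\beta)\epsilon}{1-2\epsilon}d_1.
$$

By (4), this part of the path has $\ell\le\Lambda$.

At most $T/\tau+1$ intervals of length $\tau$ cover $[0,T]$. The segment from $z(T)$ to $r$ has $\ell\le\epsilon/(1-\epsilon)\le\Lambda$. Hence $L\le(T/\tau+2)\Lambda$. ∎

**Theorem 3.** *In each of the following cases, there is a plant in $\mathcal Q$ with rate $\lambda$ on which the stated bound holds for every governor that is safe on $\mathcal Q$.*

*(i) For output constraints with $C\ge24$ and $n\ge2m+1$,*

$$
T\ge\frac{(CL-12)\ln C}{24\lambda}.
$$

*(ii) For motion along a wall with $n\ge4$ and fixed $L>0$, $T\ge(1-o(1))\,CL\ln C/\lambda$ as $C\to\infty$.*

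*Proof.* Use the plant (12) and apply Lemma 3 to $V_{\rm s}$.

For (i), take $\beta=1/\sqrt2$, so that $a=2\lambda$. The argument leading to (11) gives $\|z-v\|\le2d(v)/C$. Since $d(v)\le d(z)+\|z-v\|$, Lemma 4 applies with $\epsilon=2/(C-2)$. Here

$$
\Lambda=\frac{2+\sqrt2}{C-10}\le\frac6C,\qquad\tau=\frac{\ln(C/4)}{2\lambda}\ge\frac{\ln C}{4\lambda}.
$$

This gives the bound when $CL\ge12$, and it is trivial otherwise.

For (ii), take $\beta=1/\ln C$. The coordinate $x_n$ has weight one in $V_{\rm s}$, so $R\equiv1$ and $\|p\|\le1/C$. For large $C$, Lemma 4 applies with $\epsilon=1/(\beta'C)$. Then $\Lambda=(1+o(1))/C$ and $\tau=(1-o(1))\ln C/\lambda$. ∎

**Remark 2.** These bounds allow unlimited memory and reference steps in any direction, and the slow plant does not depend on the governor. They do use the fact that, as in [1], no Lipschitz constant of $f$ is known. Such a constant would limit $\omega$ in Lemma 3, and that case is not covered.

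## 4. Discrete-Time ERG with an Unknown Lyapunov Function

The preceding results combine into the main theorem.

**Theorem 4.** *(i) Consider output constraints with $C\ge24$, $CL\ge24$ and $\lambda h\le1$. Let $n\ge\max\{\nu,2\}m$ if $\nu<\infty$, and $n\ge2m+1$ if $\nu=\infty$. For $\mathcal P=\mathcal Q$ and $\mathcal P=\mathcal N$,*

$$
\frac1{48}\,\frac{CL}\lambda\min\{\nu,\ln C\}\ \le\ T^*(\mathcal P,\nu)\ \le\ 37\,\frac{CL}\lambda\min\{\nu,\ln C\}. \tag{15}
$$

*The upper bound is attained by (6)–(7) with $\theta=1/2$ and any path with $\ell(\gamma)\le1.02L$. For $\nu=\infty$, (15) also holds for $\mathcal P=\mathcal G$, using the memoryless variant.*

*(ii) Consider motion along a wall with $n\ge4$ and fixed $L,\lambda,h>0$. For each of the three classes,*

$$
T^*(\mathcal P,\infty)=(1+o(1))\,\frac{CL\ln C}\lambda\qquad\text{as }C\to\infty.
$$

*Proof.* In (i), $2(C+2)\le13C/6$, and Lemma 2 gives

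$$
\lambda W\le\min\{7\nu(1+\ln4),\ 1+\ln(6C)\}\le16.71\min\{\nu,\ln C\}.
$$

The upper bound follows from (10). Each class contains $\mathcal Q$, so Theorems 2 and 3 apply. For $\nu=\infty$, the lower bound follows from Theorem 3(i) and $CL-12\ge CL/2$. For $\nu<\infty$, use Theorem 2 with

$$
J=\min\big\{\max\{\nu-1,1\},\ 1+\lfloor\log_2C\rfloor\big\},
$$

for which $J\le\nu$ and $J+1\ge\min\{\nu,\ln C\}$.

In (ii), the upper bound follows from (10) for the memoryless variant, the straight path and $\theta=1/\ln C$. The lower bound is Theorem 3(ii). ∎

**Remark 3.** The factor $\min\{\nu,\ln C\}$ is the cost of missing information. Suppose that the plant is in $\mathcal N$ and that either $N$ or $\lambda$ is known. In (7), replace $\sigma_j$ by $N(e_j)/d$ or by $\exp(-\lambda jh)$, respectively. The second choice needs no measurements, in the spirit of [16]. The proof of Theorem 1 then applies with $\theta=1/2$ and $W=h+\ln2/\lambda$. Under the conditions of Theorem 4(i), it gives $T\le4CL/\lambda$.

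This order is optimal even when both are known. For $J=1$, the function $V_{\rm s}$ in Theorem 2 itself has rate $\lambda$, and the plants $f_\omega$ of Lemma 3 share this function and this rate. The proof of Theorem 2 therefore gives $T\ge2(CL-3)/(9\lambda)\ge CL/(6\lambda)$.

### 4.1. Features of the Proposed Governor

Algorithm 1 stores one $n\times n$ matrix and solves one linear system per sample. The clearance is evaluated only at updates and is available in closed form for half-space constraints. On a straight path, (7) is an Euler step along the attraction term of the ERG with a dynamic gain. Any admissible path may be used, and (10) accounts for its length.

**Algorithm 1.** Proposed discrete-time ERG.

*Input:* $\gamma$, $S$, $\mu$, $C$, $\theta$. *Initialization:* $s=0$, $v=v_0$, $d=d(v_0)$, $\sigma=0$. At sample $k$, with measurement $\tilde x$:

1. If $k>0$, set $\Sigma\gets(d/C)^2I+Z/j$ and $\sigma\gets\frac32\|\tilde x-\bar x_v\|_{\Sigma^{-1}}+\theta/5$.
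2. If $\sigma\le\theta$, set $s\gets\min\{S,\ s+(1-\sigma)d/(\mu(1+C))\}$, $v\gets\gamma(s)$, $d\gets d(v)$, $Z\gets0$ and $j\gets0$.
3. Set $Z\gets Z+(\tilde x-\bar x_v)(\tilde x-\bar x_v)^\top$ and $j\gets j+1$.
4. Return $v$.

The algorithm neither identifies a model nor tests for linearity. Its safety on $\mathcal N$ rests on Lemma 1, and the shorter holds of Lemma 2(ii) occur automatically when the plant is linear. Both properties tolerate measurement errors of the size (5), which is a fixed fraction of the smallest value of $d/C$ on the path.

## 5. Comparison Study

This section compares (6)–(7) with the gain of [1] analytically. Consider motion along a wall with $n=2$, $\bar x_v=(v,0)$, $v_0=0$ and $r=L>0$. Let $C\ge24$ and $\varepsilon:=\lambda h\le1/C$. Let $c$ be the larger root of $2c+1/c=C+1/C$, so that $C/3\le c\le C/2$.

In the coordinates $p=v-x_1$ and $q=x_2+cp$, the plant is

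$$
\dot p=-\Omega p,\qquad\dot q=-\lambda q \tag{16}
$$

for constant $v$, where $\Omega$ is large enough that $\exp(-(\Omega-\lambda)h)\le\varepsilon$. The Lyapunov function $c^2p^2+q^2$ has rate $\lambda$. As a quadratic form in $e$, it has trace $2c^2+1$ and determinant $c^2$, so its eigenvalues satisfy $m_2/m_1=C^2$.

Algorithm 1 of [1] has tightening parameters $\delta<\xi$ and smoothing parameters $\eta_1,\eta_2$. Take $0<\delta<\xi<1$, so that the repulsion is inactive and $\bar\vartheta=1-\delta$. Whenever its gain is positive, its DSM exceeds $m_1(1-\bar\vartheta^2)$. If $\eta_2$ is below this value, then, until $v$ is within $\eta_1$ of $r$, the reference increases at sample $k$ by exactly

$$
u_k=\frac{(\bar\vartheta-C\|e_k\|)_+}{1+C}, \tag{17}
$$

where $e_k$ is the error before the update.

**Theorem 5.** *For the plant (16), with $C\ge24$ and $\lambda h\le1/C$, the rule (17) gives $v(t)\le2/C+9\lambda t/C^2$.*

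*Proof.* Let $p_k,q_k$ be the values before the update, and let $q_k^+=q_k+cu_k$. Then $q_{k+1}=\exp(-\varepsilon)q_k^+$ and $p_{k+1}=\exp(-\Omega h)(p_k+u_k)$. By induction, $0\le cp_k\le\varepsilon q_k$. Since $x_2=q-cp$ and $c\ge1$,

$$
(1-\varepsilon)q_k\le\|e_k\|\le q_k.
$$

If $q_k<\bar\vartheta/C$, then

$$
cu_k\ge\frac{cC}{1+C}\Big(\frac{\bar\vartheta}C-q_k\Big)\ge\frac{\bar\vartheta}C-q_k.
$$

Thus $q_k^+\ge\bar\vartheta/C$ for all $k$. For $k\ge1$, it follows that $\|e_k\|\ge(1-\varepsilon)^2\bar\vartheta/C$, and (17) gives $cu_k\le\varepsilon\le1/C$.

If $u_k>0$, then $q_k\le1/(C(1-\varepsilon))\le2/C$. Let $k_1$ be the first index $k\ge1$ with $u_k>0$. The last two estimates show that $q_k^+\le3/C$ for all $k\ge k_1$. For $K\ge k_1$,

$$
c\sum_{k=k_1}^Ku_k=q_K^+-q_{k_1}+\big(1-\exp(-\varepsilon)\big)\sum_{k=k_1}^{K-1}q_k^+\le\frac3C(1+\lambda Kh).
$$

The claim follows from $c\ge C/3$ and $u_0\le1/C$. ∎

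The scheme of [1] therefore needs a time of at least $C^2(L-\eta_1-2/C)/(9\lambda)$ to come within $\eta_1$ of $r$. On the same plant, Theorem 1 with $\theta=1/2$ and $\nu=2$ gives $T\le31CL/\lambda$ for the proposed governor. For fixed $L>\eta_1$, the ratio of the two times grows at least linearly in $C$.

The numerical constants have not been optimized, and this comparison concerns ill-conditioned plants. It does not establish an advantage for the double integrator or the drone in [1], where $C<4$.

## 6. Conclusion

A discrete-time ERG can operate safely when it knows only the equilibria, the constraints and the ratio $C$ of the bounds on a Lyapunov function. This paper determined what that limited knowledge costs. For Lyapunov functions that are squared norms of the tracking error, and under the conditions of Theorem 4(i), the minimax transfer time has order $CL\min\{\nu,\ln C\}/\lambda$. It has order $CL/\lambda$ when the Lyapunov function or its rate is known. A closed-form test on the sampled errors attains the optimal order along a near-shortest path. For nonlinear plants with at least four states moving along a wall, it also attains the optimal leading constant as $C\to\infty$. The corresponding limits under process disturbances, or with a known Lipschitz constant of the dynamics, remain open.

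## References

[1] M. A. Momani, M. Hosseinzadeh, Discrete-time implementation of explicit reference governor, arXiv:2405.20549, 2024.

[2] E. Garone, S. Di Cairano, I. Kolmanovsky, Reference and command governors for systems with constraints: A survey on theory and applications, Automatica 75 (2017) 306–328.

[3] E. Garone, M. M. Nicotra, Explicit reference governor for constrained nonlinear systems, IEEE Transactions on Automatic Control 61 (5) (2016) 1379–1384.

[4] M. M. Nicotra, E. Garone, The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems, IEEE Control Systems Magazine 38 (4) (2018) 89–107.

[5] K. Liu, N. Li, I. Kolmanovsky, D. Rizzo, A. Girard, Safe learning reference governor: Theory and application to fuel truck rollover avoidance, arXiv:2101.09298, 2021.

[6] A. Chakrabarty, K. Berntorp, S. Di Cairano, Parameter-adaptive reference governors with learned robust constraint-admissible sets, Mitsubishi Electric Research Laboratories, TR2023-005, 2023.

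[7] P. Oveissi, A. Goel, Constraint enforcement via reference governor in dynamic mode adaptive control, arXiv:2610.12342, 2026.

[8] T. W. Nguyen, Robust data-driven output-feedback reference governor with quantified model uncertainty, arXiv:2611.21134, 2026.

[9] N. M. Boffi, S. Tu, N. Matni, J.-J. E. Slotine, V. Sindhwani, Learning stability certificates from data, arXiv:2008.05952, 2020.

[10] S. Nakano, M. Suzuki, M. Ohashi, N. Chikami, S. Otabe, Periodic event-triggered explicit reference governor for constrained attitude control on SO(3), arXiv:2604.04041, 2026.

[11] J. P. Hespanha, A. S. Morse, Stability of switched systems with average dwell-time, in: Proc. 38th IEEE Conference on Decision and Control, 1999.

[12] R. K. Brayton, C. H. Tong, Stability of dynamical systems: A constructive approach, IEEE Transactions on Circuits and Systems 26 (4) (1979) 224–234.

[13] H. R. Ossareh, I. Kolmanovsky, On complexity bounds for the maximal admissible set of linear time-invariant systems, arXiv:2302.02246, 2023.

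[14] U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang, No-regret prediction in marginally stable systems, in: Proc. Conference on Learning Theory, 2020.

[15] F. W. Gehring, B. P. Palka, Quasiconformally homogeneous domains, Journal d'Analyse Mathématique 30 (1976) 172–199.

[16] E. Garone, F. Tedesco, A. Casavola, Sensorless supervision of linear dynamical systems: The feed-forward command governor approach, Automatica 47 (7) (2011) 1294–1303.
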